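# Data-free and exact convergence rates for the Gibbs sampler of the James-Stein model

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996) bounded the distance to stationarity of a Gibbs sampler for $K$ normal means, whose variance parameter has an $IG(a,b)$ prior with $b>0$. For $K\ge3$ we give closed-form geometric bounds for every $(a,b)$ with a proper posterior, including $b=0$. The rates do not depend on the data. For $b=0$ and $-2\le a<0$, which includes the flat prior, our rate is the exact rate for every data set and every admissible starting point. For fixed $a$, $b>0$ and sampling variance $V$, we show that the slowest rate over all data sets is $1-(3+o(1))(2b/(KV))^{2/3}$ as $K\to\infty$, and that our bound attains this. In Rosenthal's baseball example, two iterations achieve the accuracy for which his bound needs 140, and one iteration does not.

## 1. Introduction.

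One of the first numerical convergence bounds for a realistic Gibbs sampler is Theorem 4 of Rosenthal (1996). It treats a hierarchical normal model connected with James-Stein estimation, by the method of drift and minorization. It has three limitations.

- It requires $b>0$, and so excludes the flat prior on the variance, as well as the flat prior on the standard deviation recommended by Gelman (2006).
- Its rate tends to 1 as the data spread out.
- The running time it guarantees grows at least exponentially in $K$ (Yang and Rosenthal, 2023).

Later work has concentrated on the third point. Yang and Rosenthal (2023) proved that a bounded number of iterations suffices as $K\to\infty$, from a particular starting point, if the sample variance stays bounded and exceeds $V$ by a fixed amount. Their bound does not tend to zero with the number of iterations. Ascolani and Zanella (2024) obtained bounded mixing times for a broad class of hierarchical models, with warm starts and randomly generated data. Davis and Hobert (2020) studied the spectral gap of the present sampler by simulation. Sixta, Rosenthal, and Brown (2026) estimated, also by simulation, that six iterations suffice for the baseball data, with a somewhat different prior and updating scheme. For priors with $b=0$, Tan and Hobert (2009) and Román and Hobert (2012) proved geometric ergodicity of related, differently blocked samplers, without determining the rate.

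Our Theorem 6 removes all three limitations, for $K\ge3$. It covers every $(a,b)$ with a proper posterior, and its rates involve only $K$, $a$ and $b/V$. For a fixed prior with $b>0$, and a start whose mean is polynomially close to that of the data, it gives a running time of $O(K^{2/3}\log K)$ for *all* data sets.

Theorem 7 gives matching lower bounds on the rates. For instance, under the flat prior with $K\ge4$, the $k$-th root of the total variation distance after $k$ iterations converges to
$$\frac{\Gamma\left(\frac{K-2}{2}\right)^2}{\Gamma\left(\frac{K-1}{2}\right)\Gamma\left(\frac{K-3}{2}\right)},$$
whatever the data may be.

Section 2 describes the sampler. Section 3 contains the upper bounds and the baseball example, and Section 4 the lower bounds. The lemmas are proved in the Appendix.

## 2. The model.

For $1\le i\le K$, let
$$Y_i\mid\theta_i\sim N(\theta_i,V),\qquad \theta_i\mid\mu,A\sim N(\mu,A),$$
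with conditional independence at each level and $V>0$ known. The prior on $\mu$ is flat, and the prior on $A$ has density proportional to $A^{-a-1}e^{-b/A}$. Thus $(a,b)=(-1,0)$ is flat in $A$, and $(a,b)=(-\frac12,0)$ is flat in $\sqrt A$. Write $\pi$ for the posterior and $\Delta=\sum(Y_i-\overline Y)^2$, and put
$$m=\frac{K-1}{2},\qquad \alpha=a+m,\qquad \beta=\frac bV,\qquad \delta=\frac{\Delta}{2V}.$$

Iteration $k$ of the sampler produces $x^{(k)}=(A^{(k)},\mu^{(k)},\theta^{(k)})$ by drawing
$$A^{(k)}\sim IG\Big(\alpha,\ b+\tfrac12\sum(\theta_i^{(k-1)}-\overline\theta^{(k-1)})^2\Big),\qquad \mu^{(k)}\sim N\big(\overline\theta^{(k-1)},A^{(k)}/K\big),$$
and then, independently for each $i$,
$$\theta_i^{(k)}\sim N\left(\frac{\mu^{(k)}V+Y_iA^{(k)}}{V+A^{(k)}},\ \frac{A^{(k)}V}{V+A^{(k)}}\right).$$

We use the coordinates
$$\tau=\frac VA,\qquad u=\frac1{1+\tau},\qquad B=1-u,\qquad T=\frac{\sum(\theta_i-\overline\theta)^2}{2V},$$
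$$\eta=\sqrt{K/V}\,(\mu-\overline Y),\qquad \xi=\sqrt{K/V}\,(\overline\theta-\overline Y),$$
with a subscript $k$ for their values at iteration $k$. Here $B$ is the usual shrinkage factor.

Integrating out $\theta$ and $\mu$ shows that the posterior law $\nu$ of $\tau$ has density proportional to
$$\tau^{\alpha-1}(1+\tau)^{-m}e^{-\beta\tau+\delta u}.\tag{1}$$
So $\pi$ is proper exactly when $\alpha>0$ and either $b>0$, or $b=0$ and $a<0$. Under $\pi$ we have $\eta\mid\tau\sim N(0,1/B)$ and $\xi\sim N(0,1)$.

**Throughout, $K\ge3$, $\pi$ is proper, and the starting point is fixed and admissible**, meaning that $\beta+T_0>0$. Without this last condition the first update is undefined. Upper bounds for random starts follow by averaging.

Let $G_p$ denote a gamma variable with shape $p$ and scale 1, drawn afresh at each use. Given $(A,\mu)$, the variable $2T/u$ is noncentral chi-square and is independent of $\overline\theta$, as Davis and Hobert (2020) observed. Its law does not involve $\mu$. Hence
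$$\tau_k=\frac{G_\alpha}{\beta+T_{k-1}},\qquad T_k=u_k\,G_{m+N_k},\qquad N_k\sim\text{Poisson}(\delta u_k).\tag{2}$$
Also $\eta_k=\xi_{k-1}+\tau_k^{-1/2}Z_k$ and $\xi_k=B_k\eta_k+u_k^{1/2}Z_k'$, where the $Z_k,Z_k'$ are independent standard normals, independent of the process (2). Put $\Pi_k=B_1\cdots B_k$. Since $B^2/\tau+u=1-B^2$, induction gives
$$\xi_k\mid(\tau_j)_{j\ge1}\ \sim\ N(\Pi_k\xi_0,\ 1-\Pi_k^2).\tag{3}$$

By (2), $(\tau_k)$ is a Markov chain, whose kernel we call $P$. It is reversible with respect to $\nu$, because (2) is the two-block Gibbs sampler for the posterior law of $(\tau,T)$. It is also stochastically monotone: $T_k$ decreases stochastically in $\tau_k$, and $\tau_{k+1}$ decreases in $T_k$. We write $\|\cdot\|$ for total variation distance.

## 3. Rates of convergence.

We begin with a general criterion. It asks for contraction only at those points where the drift inequality $Pf\le\rho f$ fails.

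**Proposition 1.** *Let $P$ be a stochastically monotone kernel on $(0,\infty)$, reversible with respect to a probability measure $\nu$ with positive density. Let $f>0$ be increasing and $\nu$-integrable, with $f$ and $Pf$ differentiable. Suppose that $0<\rho<1$ and*
$$(Pf)'(x)\le\rho f'(x)\qquad\text{whenever } Pf(x)>\rho f(x).\tag{4}$$
*Let $f^+(x)$ be the mean of $f$ under $\nu$ conditioned on $[x,\infty)$. If $(X_k)$ is a chain with kernel $P$, then each $X_k$ can be coupled with a variable $X\sim\nu$ so that*
$$\mathbf E|f(X_k)-f(X)|\le\rho^k\,\mathbf Ef^+(X_0).$$

**Proof.** Put $\phi=\rho f-Pf$. By (4) and continuity, $\min(\phi,0)$ is nondecreasing. Since $\nu(\phi)=-(1-\rho)\nu(f)<0$, the set $I=\{\phi<\nu(\phi)\}$ is an initial interval of $(0,\infty)$.

Let $h$ be bounded and nondecreasing, and choose a constant $h_0$ lying between its values on $I$ and its values off $I$. Then $(\phi-\nu(\phi))(h-h_0)\ge0$, so $\mathrm{Cov}_\nu(\phi,h)\ge0$. By reversibility, this says that $\mathrm{Cov}_\nu(f,Ph)\le\rho\,\mathrm{Cov}_\nu(f,h)$. The function $Ph$ is again bounded and nondecreasing, so
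$$\mathrm{Cov}_\nu(f,P^kh)\le\rho^k\,\mathrm{Cov}_\nu(f,h).$$

Fix $x$, and let $\nu^+$ and $\nu^-$ be $\nu$ conditioned on $[x,\infty)$ and on $(0,x)$. Taking $h=d\nu^+/d\nu-d\nu^-/d\nu$ gives
$$\nu^+P^kf-\nu^-P^kf\le\rho^kf^+(x).$$
Both $P^k(x,\cdot)$ and $\nu$ lie between $\nu^-P^k$ and $\nu^+P^k$ in the stochastic order. The quantile coupling therefore proves the claim when $X_0=x$, and we average over $x$. ∎

The covariance step is in the spirit of the variational formulas for spectral gaps in Chen (2005). For earlier uses of monotonicity in convergence bounds, see Lund and Tweedie (1996) and Diaconis, Khare, and Saloff-Coste (2010).

We shall take $f(\tau)=\tau^s$ with $0<s\le1$. Such fractional powers appear in the drift functions of Tan and Hobert (2009) and Román and Hobert (2012). For $s<m$, define
$$c_s=\frac{\Gamma(\alpha+s)\Gamma(m-s)}{\Gamma(\alpha)\Gamma(m)}.$$
If $a<0$, then $\log c_s$ is strictly convex in $s$ and vanishes at $s=0$ and $s=-a$. So $c_s<1$ between these points.

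If $b>0$ and $K\ge6$, define also
$$t=\Big(\frac{\beta}{m-2}\Big)^{1/3},\qquad \gamma_s=\max\left\{2t^3,\ \frac{3t^2}{1+t^2+2t/(1-s)}\right\},\qquad \rho_s=\left(\frac{\alpha}{(m-2)(1+\gamma_s)}\right)^{s},$$
with $\gamma_1=2t^3$. Finally, for any $b>0$, let $\sigma$ be the unique root in $(0,1)$ of
$$\frac\alpha\sigma=m-1+\frac{\beta}{1-\sigma}.$$

We need four lemmas. The first contains the main computation, and it is where the data drop out.

**Lemma 2.** *Let $f(\tau)=\tau^s$, where $0<s\le1$ and $s<m$. Then $Pf(\tau)\le c_s(1+\tau)^s$, and (4) holds with $\rho=c_s$. If $b>0$ and $K\ge6$, then (4) also holds with $\rho=\rho_s$.*

**Lemma 3.** *Let $f(\tau)=\tau^s$ with $0<s\le1$. If $s\le-a/2$, then $f^+(\tau)\le3\max(\tau,2m/s)^s$. If $b>0$, then $f^+(\tau)\le(\tau+(\alpha+1)/\beta)^s$.*

The next lemma allows us to pass to total variation in one further step, as in the one-shot coupling of Roberts and Rosenthal (2002).

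**Lemma 4.** *Let $D=|\log(1+\tau')-\log(1+\tau)|$. Then*
$$\|P(\tau,\cdot)-P(\tau',\cdot)\|\le\min\big(\sqrt\alpha\,D,\ 1-e^{-2\alpha D}\big).$$

The last lemma accounts for $\mu$ and $\theta$. Put $q=\mathbf E\tau_1=\alpha/(\beta+T_0)$.

**Lemma 5.** *For $k\ge2$,*
$$\|\mathcal L(x^{(k)})-\pi\|\le\|\mathcal L(\tau_k)-\nu\|+\mathbf E\Pi_k+|\xi_0|\,\mathbf E\Pi_{k-1}.\tag{5}$$
*For $k\ge1$ we have $\mathbf E\Pi_k\le q^sc_s^{k-1}$ whenever $0<s\le1$ and $s<m$. If $b>0$, we also have $\mathbf E\Pi_k\le q\sigma^{k-1}$.*

These combine into our main result.

**Theorem 6.** *Let $K\ge3$ and $\alpha>0$. The following hold for every data set, every admissible starting point, and every $k\ge2$.*

*(i) If $b\ge0$ and $a<0$, then with $s=\min(1,-a/2)$ we have $c_s<1$ and*
$$\|\mathcal L(x^{(k)})-\pi\|\le\left[\frac{3\sqrt\alpha}{s}\Big(q^s+\Big(\frac{2m}{s}\Big)^s\Big)+(1+|\xi_0|)\,q^s\right]c_s^{\,k-2}.$$

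*(ii) If $b>0$ and $K\ge6$, then for any $0<s\le1$ with $\rho_s<1$,*
$$\|\mathcal L(x^{(k)})-\pi\|\le\frac{\sqrt\alpha}{s}\Big(\frac{2\alpha+1}{\beta}\Big)^s\rho_s^{\,k-2}+(1+|\xi_0|)\frac\alpha\beta\,\sigma^{k-2}.$$

*(iii) If $b>0$, then with no further condition,*
$$\|\mathcal L(x^{(k)})-\pi\|\le\Big(1-(1+\alpha/\beta)^{-2\alpha}\Big)^{\lfloor k/2\rfloor}+(1+|\xi_0|)\frac\alpha\beta\,\sigma^{k-2}.$$

**Proof.** Since $1/(1+\tau)\le\tau^{s-1}$, the quantity $D$ in Lemma 4 is at most $|\tau'^s-\tau^s|/s$. By Lemmas 2 and 3, we may apply Proposition 1 to the $k-2$ steps from $\tau_1$ to $\tau_{k-1}$. Using Lemma 4 for the last step, we get
$$\|\mathcal L(\tau_k)-\nu\|\le\frac{\sqrt\alpha}{s}\,\rho^{k-2}\,\mathbf Ef^+(\tau_1),$$
with $\rho=c_s$ in case (i) and $\rho=\rho_s$ in case (ii). By Lemma 3 and Jensen's inequality, $\mathbf Ef^+(\tau_1)$ is at most $3(q^s+(2m/s)^s)$ in case (i), and at most $((2\alpha+1)/\beta)^s$ in case (ii). Lemma 5 completes both parts.

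For (iii), run (2) from any two initial laws for $T_0$, using the same $G_\alpha$ in the first update. Both values of $\tau_1$ lie in $(0,G_\alpha/\beta]$. By Lemma 4, the values of $\tau_2$ can be made equal with probability at least
$$\mathbf E(1+G_\alpha/\beta)^{-2\alpha}\ge(1+\alpha/\beta)^{-2\alpha}.$$
Repeat this every two iterations, with one copy stationary, and apply Lemma 5. ∎

Parts (i) and (iii) together cover all proper posteriors. The data enter the bounds only through $\xi_0$, which is zero if we start with $\overline\theta^{(0)}=\overline Y$.

Now fix $a$, $b>0$, $V$ and $s<1$, and let $K\to\infty$. Then $\alpha/(m-2)=1+O(1/m)$ and $\gamma_s\sim3t^2$. The equation for $\sigma$ can be written as $\alpha(1-\sigma)^2/\sigma=\beta-(a+1)(1-\sigma)$. Therefore
$$1-\rho_s\sim3s\,(\beta/m)^{2/3},\qquad 1-\sigma\sim(\beta/m)^{1/2}.\tag{6}$$
By (ii), any fixed accuracy is reached in $O(K^{2/3}\log K)$ iterations. This holds uniformly over all data, and over all starts with $|\xi_0|$ at most a fixed power of $K$.

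We turn to the baseball data of Efron and Morris (1975). Rosenthal (1996) uses $K=18$, $V=0.00434$, $\Delta=0.0822$, $a=-1$ and $b=2$. Starting from $\theta_i^{(0)}=\overline Y$, he reports accuracy $0.009$ after 140 iterations. Here $m=8.5$, $\alpha=7.5$, $\beta\approx460.83$ and $\delta\approx9.47$. Part (ii) with $s=1$ gives
$$\|\mathcal L(x^{(k)})-\pi\|\le0.096\,(0.0081)^{k-2}+0.017\,(1+|\xi_0|)(0.016)^{k-2}.$$
When $\xi_0=0$, this is below $0.0011$ at $k=3$, whatever the 18 observations are.

For the actual data, two iterations are enough. Couple $\tau_1$ with a stationary copy as in the proof of (iii), so that their mean distance is at most $\alpha/\beta$. The function $\mathbf E(T\mid\tau)=mu+\delta u^2$ is $(m+2\delta)$-Lipschitz in $\tau$. Under the monotone coupling, the two values of $T_1$ thus have mean distance at most $(m+2\delta)\alpha/\beta$. Inequality (11) of the Appendix and Lemma 5 now give, for $\xi_0=0$,
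$$\|\mathcal L(x^{(2)})-\pi\|\le\sqrt{\frac{\alpha}{2\pi}}\,\frac{(m+2\delta)\alpha}{\beta^2}+\frac{\alpha\sigma}{\beta}<0.0014.$$

One iteration is not enough from Rosenthal's start, where $T_0=0$. Under $\pi$ we have $\Pr(\tau>0.1)\le100\,\alpha(\alpha+1)/\beta^2<0.031$. Given any $\tau\le0.1$, the variable $T$ has mean above $15.5$ and variance below $27.5$. Cantelli's inequality then yields $\pi(T\ge8)>0.65$. Consequently
$$\Pr(\tau_1>\alpha/\beta)-\pi(\tau>\alpha/\beta)\ \ge\ 0.65\,\Pr(7.5<G_{7.5}\le7.63)\ >\ 0.011,$$
since the gamma density exceeds $0.14$ on that interval. So the number of iterations required in his example is exactly two.

Rosenthal took $b=2$ because his theorem needs $b>0$. We can use the flat prior itself. Starting from $\theta_i^{(0)}=Y_i$, part (i) gives the bound $112\,(0.9673)^{k-2}$, which is below $0.009$ at $k=290$. The next section shows that the rate $c_{1/2}=0.96723\ldots$ is exact.

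## 4. Sharpness of the rates.

Define the convergence rate for the data $Y$ by
$$r(Y)=\sup_{x^{(0)}}\ \limsup_{k\to\infty}\|\mathcal L(x^{(k)})-\pi\|^{1/k},$$
where the supremum is over admissible starting points.

**Theorem 7.** *Let $K\ge3$ and $\alpha>0$.*

*(i) If $b=0$ and $-2\le a<0$, then for every data set and every admissible starting point,*
$$\lim_{k\to\infty}\|\mathcal L(x^{(k)})-\pi\|^{1/k}=c_{-a/2}=\frac{\Gamma(m+a/2)^2}{\Gamma(m)\,\Gamma(m+a)}.$$

*(ii) If $b=0$ and $a<-2$, then $\sup_Yr(Y)=c_1=\alpha/(m-1)$.*

*(iii) If $a$, $b>0$ and $V$ are fixed and $K\to\infty$, then*
$$\sup_Yr(Y)=1-(3+o(1))\Big(\frac{2b}{KV}\Big)^{2/3}.$$

**Proof.** The upper bounds come from Theorem 6; for (iii), use (6) and let $s\uparrow1$. It remains to prove the lower bounds.

*Part (i).* We use (3). If $\xi_0=0$, then
$$\mathbf E\cos\xi_k-\pi(\cos\xi)=e^{-1/2}\,\mathbf E\big(e^{\Pi_k^2/2}-1\big).$$
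If $\xi_0\ne0$, then
$$\mathbf E\sin(\xi_k/\xi_0)-\pi(\sin(\xi/\xi_0))=\mathbf E\big(e^{-(1-\Pi_k^2)/(2\xi_0^2)}\sin\Pi_k\big).$$
In either case $\|\mathcal L(x^{(k)})-\pi\|\ge C\,\mathbf E\Pi_k^2$, with $C>0$ depending only on $\xi_0$.

In (2), write $G_{m+N}=G_m+G_N$, where $G_0=0$. Set $W_1=1/\tau_1$ and $W_{j+1}=W_jG_m/G_\alpha$, using the gamma variables of the step from $\tau_j$ to $\tau_{j+1}$. As long as the Poisson variables vanish, we have $u_j\le1/\tau_j\le W_j$, and hence $B_j\ge e^{-W_j}$. Given all the $G_m$ and $G_\alpha$, the probability that $N_1=\dots=N_{k-1}=0$ is thus at least $\exp(-\delta\sum_{j\le k}W_j)$. It follows that
$$\mathbf E\Pi_k^2\ge\mathbf E\exp\Big(-(2+\delta)\sum_{j\le k}W_j\Big).$$

Put $L=k^{2/3}$ and $s=-a/2$. The event $\{W_1\le1,\ W_2\le e^{-2L}\}$ has probability at least a positive constant times $e^{-2mL}$. It is independent of the random walk $S_j=\log(W_{j+2}/W_2)$, which satisfies $\mathbf Ee^{-sS_1}=c_s$.

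We now make Cramér's change of measure, with density $e^{-sS_{k-2}}/c_s^{k-2}$, and write $\mathbf E^*$ for the new expectation. The increments become copies of $\log(G_{m-s}/G_{\alpha+s})$. They have finite variance, and mean zero because $m-s=\alpha+s$. By Kolmogorov's inequality,
$$\Pr\Big(\max_{j\le k-2}|S_j|\le L\Big)=c_s^{k-2}\,\mathbf E^*\Big(e^{sS_{k-2}};\ \max_{j\le k-2}|S_j|\le L\Big)\ge c_s^{k-2}e^{-sL}\big(1-O(k/L^2)\big).$$
When both events occur, $\sum_{j\le k}W_j\le1+ke^{-L}$, which is bounded in $k$. So $\mathbf E\Pi_k^2\ge c_s^ke^{-O(k^{2/3})}$, proving (i).

*A spectral bound.* For the other parts we use the inequality
$$r(Y)\ge\frac{\mathrm{Cov}_\nu(h,Ph)}{\mathrm{Var}_\nu(h)}\qquad\text{for nonconstant } h\in L^2(\nu).\tag{7}$$
The argument is standard (cf. Roberts and Rosenthal, 1997). Let $Q$ be the kernel of $(T_k)$. On mean-zero functions, $P$ and $Q$ are the two products of a conditional expectation operator with its adjoint. So they are positive and have the same norm.

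Fix $r>r(Y)$. Then $M(T)=\sup_kr^{-k}\|Q^k(T,\cdot)-\mathcal L_\pi(T)\|$ is finite for each $T>0$. If $g$ is bounded and supported on a set $\{M\le j\}$, then $\mathrm{Cov}(g,Q^kg)=O(r^k)$. By the spectral theorem, $\mathrm{Cov}(g,Qg)\le r\,\mathrm{Var}(g)$. Such $g$ are dense in $L^2$, so the common norm is at most $r$. This proves (7).

*Part (ii).* Take $\Delta=0$ and $h(\tau)=\tau$. By (1), $h\in L^2(\nu)$, because $a<-2$. By (2), $Ph=c_1(1+h)$. So (7) gives $r(Y)\ge c_1$.

*Part (iii).* Take $\Delta=(K-1)V$, so that $\delta=m$, and let $h=\log\tau$. Then
$$\mathrm{Var}_\nu(h)-\mathrm{Cov}_\nu(h,Ph)=\mathbf E_\pi\mathrm{Var}(\log\tau\mid T)=\psi'(\alpha),$$
where $\psi$ is the digamma function. Let $\ell$ be the logarithm of the posterior density of $\log\tau$. By (1),
$$\ell'=a+mu^2-\beta\tau,\qquad -\ell''=2mu^2(1-u)+\beta\tau.$$
With all expectations under $\nu$, the Cramér-Rao inequality and the identity $\mathbf E\ell'=0$ give
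$$1/\mathrm{Var}_\nu(h)\le-\mathbf E\ell''\le3\beta\,\mathbf E\tau-2a.$$
Integration by parts gives $\mathbf E[\tau^2(\ell'+2)]=0$. Since $u\tau\le1$, the number $X=(\mathbf E\tau^3)^{1/3}$ therefore satisfies $\beta X^3\le|a+2|X^2+m$. Hence $\mathbf E\tau\le X\le(m/\beta)^{1/3}+|a+2|/\beta$. By (7),
$$1-r(Y)\le\psi'(\alpha)\big(3\beta^{2/3}m^{1/3}+3|a+2|-2a\big)\sim3(\beta/m)^{2/3}.$$
Since $\beta/m\sim2b/(KV)$, this proves (iii). ∎

**Remarks.**

(*i*) The slow data in part (iii) have sample variance equal to $V$, as one expects when the $\theta_i$ are all equal. Yang and Rosenthal (2023) exclude this case. Under their assumptions, their bounded running time is better for large $K$ than our worst-case one.

(*ii*) Sixta, Rosenthal, and Brown (2026) use as a benchmark a flat-prior bound with rate $1/K$, taken from Sixta and Rosenthal (2022, Theorem 4.8). That theorem concerns a Bayesian location model. Part (i) shows that its rate does not carry over to the sampler studied here.

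(*iii*) We do not claim that the constants multiplying the rates in Theorem 6 are optimal, nor that the rates for $b>0$ are exact at a fixed $K$.

## 5. Appendix: Proofs of the lemmas.

**Proof of Lemma 2.** Given $\tau$, (2) yields
$$\mathbf Ee^{-\lambda T}=(1+\lambda u)^{-m}\exp\Big(-\delta u\,\frac{\lambda u}{1+\lambda u}\Big).$$
Use the formula $x^{-s}=\Gamma(s)^{-1}\int_0^\infty\lambda^{s-1}e^{-\lambda x}d\lambda$, and substitute $w=\lambda u$. This gives
$$M_s:=\mathbf E(\beta+T)^{-s}=\frac{u^{-s}}{\Gamma(s)}\int_0^\infty w^{s-1}(1+w)^{-m}e^{-X}dw,\qquad X=\frac{\beta w}{u}+\frac{\delta uw}{1+w}.\tag{8}$$
Let $F$ be the mean of $e^{-X}$ under the probability density proportional to $w^{s-1}(1+w)^{-m}$. The normalizing integral is $\Gamma(s)\Gamma(m-s)/\Gamma(m)$, so
$$Pf=\mathbf E(G_\alpha^s)\,M_s=c_su^{-s}F.$$
Since $F\le1$, the first assertion follows.

Put $\Psi=(Pf)^{1/s}$ and $H=u\Psi=(c_sF)^{1/s}$. Condition (4) says that
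$$(\Psi/\tau)^{s-1}\Psi'\le\rho\qquad\text{whenever }\Psi/\tau>\rho^{1/s}.$$
Because $s\le1$, it holds in particular if $\Psi'\le\rho^{1/s}$ everywhere.

Let $\langle\cdot\rangle$ denote the mean under the probability density proportional to the integrand in (8), and put $y=\langle X\rangle/s$. We have $du/d\tau=-u^2$ and $\partial X/\partial\tau=2\beta w-uX$. Differentiating under the integral gives
$$\Psi'=H\Big(1+y-\frac{2\langle\beta w\rangle}{su}\Big).\tag{9}$$
By Jensen's inequality, $1/F=\langle e^X\rangle\ge e^{sy}$. Hence
$$\Psi'\le c_s^{1/s}e^{-y}(1+y)\le c_s^{1/s},$$
which proves (4) with $\rho=c_s$.

Now let $b>0$ and $n=m-2>0$. Put $\omega=\langle w\rangle/(su)$. By (8), $\omega=M_{s+1}/M_s$. Jensen's inequality gives $M_{s+1}\ge M_s^{1+1/s}$ and $\mathbf EG_\alpha^s\le\alpha^s$. Therefore
$$\omega\ge M_s^{1/s}\ge\Psi/\alpha=H/(\alpha u).$$
The $w$-derivative of $w^s(1+w)^{1-m}e^{-X}$ has integral zero, so
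$$s-(m-1-s)\langle w\rangle=\Big\langle w(1+w)\frac{\partial X}{\partial w}\Big\rangle\ge\langle X\rangle.$$
Thus $y\le1-nu\omega$, and (9) gives $\Psi'\le H\big(2-(nu+2\beta)\omega\big)$. In terms of $J=n\Psi'/\alpha$ and $z_0=nH/\alpha$, we obtain
$$J\le2z_0-z_0^2\,(1+2t^3/u).\tag{10}$$
Maximizing over $z_0$ shows that $J\le1/(1+2t^3)$. This proves (4) with $\rho=\rho_s$ in the case $\gamma_s=2t^3$.

In the other case $s<1$, and $\gamma_s$ equals $\gamma=3t^2/(1+t^2+2t/(1-s))$. Put
$$\kappa=\frac1{1+\gamma},\qquad R=\frac{n\Psi}{\alpha\tau}=\frac{z_0}{1-u}.$$
We must show that $R^{s-1}J\le\kappa^s$ whenever $R>\kappa$. If $R^{s-1}\le\kappa^s$, this follows from $J\le1$. So we may assume that
$$1/R>\kappa^{s/(1-s)}\ge1-\epsilon,\qquad\text{where }\epsilon=\gamma s/(1-s).$$
Since $R^{s-1}\le\kappa^{s-1}$, it is enough to show that $J\le\kappa$.

Let $z=\min(z_0,1)$. Then $u=1-z_0/R\le1-z+\epsilon z$, and so $z^2u\le z(1-z)+\epsilon z^2$. Also $2t^3/u\ge4t^2-2tu$. By (10),
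$$1-J\ \ge\ (1-z)^2+z^2(4t^2-2tu)\ \ge\ \big(1-(1+t)z\big)^2+(3t^2-2t\epsilon)z^2.$$
The definition of $\gamma$ gives $3t^2-2t\epsilon=\gamma(1+t)^2$. With $v=(1+t)z$, the right side is therefore
$$(1-v)^2+\gamma v^2\ge\frac{\gamma}{1+\gamma}=1-\kappa.$$
So $J\le\kappa$, as required. ∎

**Proof of Lemma 3.** Let $s\le-a/2$, and let $p$ be the density (1). For $\tau\ge2m/s$,
$$\frac{d\log(\tau p(\tau))}{d\log\tau}=a+mu-\beta\tau-\delta\tau u^2\le-2s+\frac m\tau\le-\frac{3s}2.$$
For $x\ge2m/s$, the law $\nu$ conditioned on $[x,\infty)$ thus has a decreasing likelihood ratio with respect to the Pareto law of index $3s/2$ on $[x,\infty)$. It is therefore stochastically smaller. That Pareto law has $s$-th moment $3x^s$. Since $f^+$ is nondecreasing, the first bound follows.

If $b>0$, compare $\nu$ in the same way with the law of $G_{\alpha+1}/\beta$. This law has a log-concave density, so its mean residual life is at most its mean. The mean of $\nu$ conditioned on $[x,\infty)$ is thus at most $x+(\alpha+1)/\beta$. Jensen's inequality gives the second bound. ∎

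**Proof of Lemma 4.** First fix $T\ge T'$, and put $L=\log((\beta+T)/(\beta+T'))$. The density of $\log G_\alpha$ is unimodal, with maximum $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt{\alpha/(2\pi)}$. Translating it by $L$ therefore moves it by at most $L\sqrt{\alpha/(2\pi)}$ in total variation. Also, the density of $G_\alpha/(\beta+T')$ is everywhere at least $e^{-\alpha L}$ times that of $G_\alpha/(\beta+T)$. Hence
$$\Big\|\mathcal L\Big(\frac{G_\alpha}{\beta+T}\Big)-\mathcal L\Big(\frac{G_\alpha}{\beta+T'}\Big)\Big\|\le\min\Big(\sqrt{\frac\alpha{2\pi}}\,L,\ 1-e^{-\alpha L}\Big).\tag{11}$$

Now let $\tau\le\tau'$, and couple the corresponding variables in (2) so that $T\ge T'$. Then $L\le\log T-\log T'$. We have $\mathbf E\log T=\log u+\mathbf E\psi(m+N)$, with $N\sim\text{Poisson}(\delta u)$. Since $m\ge1$, the derivative of this with respect to $\log u$ is
$$1+\delta u\,\mathbf E\frac1{m+N}\le1+\delta u\,\mathbf E\frac1{1+N}\le2.$$
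So $\mathbf EL\le2D$. Average (11), using the concavity of $1-e^{-\alpha L}$, to finish. ∎

**Proof of Lemma 5.** The vector $\theta^{(k)}$ is drawn from its posterior conditional law, so it suffices to compare the laws of $(\tau,\eta)$. By (3), given all the $\tau_j$, the variable $\sqrt{B_k}\,\eta_k$ is normal with mean $\sqrt{B_k}\,\Pi_{k-1}\xi_0$ and variance $1-B_k\Pi_{k-1}^2$. Under $\pi$, the variable $\sqrt B\,\eta$ is standard normal and independent of $\tau$. For $0\le v<1$,
$$\|N(d,1-v)-N(0,1)\|\le1-\sqrt{1-v}+\frac{|d|}{\sqrt{2\pi}}\le v+|d|.$$
Since $B_k\Pi_{k-1}^2\le\Pi_k$, this gives (5).

Next, $B(1+\tau)^s\le\tau^s$. By Lemma 2,
$$\mathbf E\big(B_{k+1}(1+\tau_{k+1})^s\mid\tau_k\big)\le c_s(1+\tau_k)^s.$$
Iterating, we get
$$\mathbf E\Pi_k\le\mathbf E\big(\Pi_k(1+\tau_k)^s\big)\le c_s^{k-1}\mathbf E\tau_1^s\le q^sc_s^{k-1}.$$

Finally let $b>0$, and put $c=\beta/(1-\sigma)$. Then $\sigma=\alpha/(c+m-1)$ and $c=\beta+c\sigma\le\beta+\alpha$. For $m>1$, concavity gives
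$$\mathbf E\frac1{c+uG_m}=\frac1{m-1}\,\mathbf E\frac{G_{m-1}}{c+uG_{m-1}}\le\frac1{c+(m-1)u},$$
and the resulting inequality is trivial for $m=1$. As $T_k$ stochastically dominates $u_kG_m$,
$$\mathbf E\Big(\frac{B_k}{c+T_k}\,\Big|\,\tau_k\Big)\le\frac{\tau_k}{c\tau_k+c+m-1}.$$
The right side is concave in $\tau_k$, and $\mathbf E(\tau_k\mid T_{k-1})=\alpha/(\beta+T_{k-1})$. Hence
$$\mathbf E\Big(\frac{B_k}{c+T_k}\,\Big|\,T_{k-1}\Big)\le\frac{\alpha}{c\alpha+(c+m-1)(\beta+T_{k-1})}=\frac{\sigma}{c+T_{k-1}}.$$
In the same way, $\mathbf E(B_k\mid T_{k-1})\le\alpha/(\alpha+\beta+T_{k-1})\le\alpha/(c+T_{k-1})$. Combining these, with $\Pi_0=1$,
$$\mathbf E\Pi_k\le\alpha\,\mathbf E\frac{\Pi_{k-1}}{c+T_{k-1}}\le\frac{\alpha\sigma^{k-1}}{c+T_0}\le q\sigma^{k-1}.$$
This is the last assertion. ∎
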